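# Limits of Disturbance Rejection in Non-Collocated Boundary Stabilization of Two-Dimensional Aeroelastic Plates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Wang stabilize the first $N$ spanwise modes of an anti-damped plate at any decay rate $\lambda$, with actuators on one edge and sensors on the opposite edge. This paper determines how strongly such a loop must amplify a disturbance entering at the actuators. The amplification is the $L^2$ gain from disturbance to control, with weight $e^{\lambda t}$ and exact measurements. We assume that the transverse shear wave is the slowest wave of the plate, as it is in their example. Then the least gain over all causal controllers, including nonlinear and adaptive ones, is $\exp(\Theta(N^{1/3}))$. We find the exact constant in the exponent for $\lambda$ in an interval $[0,\lambda_0]$, and the constant up to a fixed factor for every $\lambda$. The upper bounds are achieved by explicit linear controllers. Finite settling, which the backstepping target systems impose, forces a gain of at least $e^{cN}$. The best gain margin of linear time-invariant mode-by-mode controllers is $\exp(-\Theta(N^{1/3}))$.

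**Index Terms.** Boundary control; Two-dimensional hyperbolic PDEs; Output feedback; Performance limitations; Gain margin.

## I. Introduction

### A. Motivation

Huang and Wang [1] model a wing in high-Mach-number flow as a shear-deformable plate with in-domain anti-damping. They retain $N$ spanwise Fourier modes and, extending the beam design of [2], construct a backstepping controller and observer for each mode. The number $N$ and the decay rate are both arbitrary. External disturbances and parameter uncertainty are left for future work.

The placement of the sensors restricts every such extension. A disturbance at the actuated edge must cross the chord before it is measured, and the controller must then undo what it has excited. We ask how much control effort this takes.

At first sight the answer should not depend on $N$, since the crossing time and the open-loop growth rates are bounded uniformly in the mode number. However, the unstable eigenvalues of a high mode crowd together near its cutoff frequency. We show that this crowding, combined with the crossing time, makes the least effort grow like $\exp(cN^{1/3})$.

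### B. Cost of boundary control and rapid stabilization

For waves on a cylinder or a square without geometric control, the cost of steering high transverse modes leads to controllability results for analytic data [3], [4]. For Schrödinger equations with an uncontrolled open set and a suitable observability estimate, the least overshoot at decay rate $\lambda$ was recently shown to be $\exp(\Theta(\sqrt\lambda))$ [5]. Quantitative bounds for Fredholm backstepping appear in [6].

These results concern initial states known to the controller. The cost studied here comes from missing information: if the disturbance $d$ were known, the control $u=-d$ would have gain one.

### C. Limitations of output feedback

A scalar plant with delay $T$ and an unstable pole $p$ has complementary sensitivity at least $e^{T\operatorname{Re}p}$ [7]. For the plate, a bound of this form does not grow with $N$. Interpolation methods also cover several poles [7], certain plants with infinitely many unstable poles [8], and optimal gain margins [9]. In the classical $H^\infty$ problem, nonlinear controllers bring no advantage [10]. Fragility with respect to small delays is treated in [11].

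To our knowledge, neither the order of growth of the optimal gain with the number of transverse modes nor its constant has been determined, even for a single anti-damped wave equation on a rectangle.

### D. Main contribution

All results hold under Assumption 1 below, for fixed $\lambda\ge0$ and $N\to\infty$. They are summarized in Table I.

1) Every causal controller has gain at least $\exp[(c_*(\lambda)-o(1))(\pi N/L)^{1/3}]$, where, in the parameters of the model (2),
$$c_*(\lambda)=\frac{3\sqrt3}{4}\left(\frac{(\theta+2\epsilon\lambda)^2}{\epsilon}\right)^{1/3}.\tag{1}$$

2) Linear controllers approach this constant for $0\le\lambda\le\lambda_0$, where $\lambda_0>0$. For larger $\lambda$ they come within a factor that is independent of $\lambda$.

3) Finite settling, as in the target systems of [1], raises the exponent from order $N^{1/3}$ to order at least $N$. We also determine the order of the exponent in the best gain margin.

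**Table I. Robustness of the $N$-mode plate.**

| Controllers | Quantity | Size |
|---|---|---|
| All causal | Least gain | $\exp(\Theta(N^{1/3}))$ |
| Finite settling | Gain | At least $e^{cN}$ |
| Linear time-invariant, mode by mode | Best gain margin | $\exp(-\Theta(N^{1/3}))$ |

### E. Notation

We write $\|f\|_\lambda=\|e^{\lambda t}f\|_{L^2(0,\infty)}$ and $\mathbb C_\lambda=\{\operatorname{Re}s>-\lambda\}$. A hat denotes the Laplace transform, and $F(\partial_t)$ is the convolution operator with transfer function $F$. We set $e_1=(1,0,0)^\top$. Positive constants $c,C$ may change from line to line. They do not depend on the mode number unless a subscript says so.

## II. Modeling

### A. The plate and its spanwise modes

The plate of [1] occupies $(0,1)\times(0,L)$. Its deflection $w$ and rotation $\alpha$ are expanded in $\sin(n\pi y/L)$, and its rotation $\beta$ in $\cos(n\pi y/L)$. This corresponds to $w=\alpha=\beta_y=0$ at $y=0,L$. With $k=k_n=n\pi/L$, the $n$th coefficients $z=(w,\alpha,\beta)^\top$ satisfy
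$$
\begin{aligned}
\epsilon w_{tt}&=w_{xx}-\alpha_x-k^2w+k\beta+\theta w_t+\xi w_x,\\
\mu_1\alpha_{tt}&=\alpha_{xx}+b(w_x-\alpha)-k^2\alpha-k\beta_x,\\
\mu_2\beta_{tt}&=\beta_{xx}-k^2\beta+b(kw-\beta)+k\alpha_x .
\end{aligned}\tag{2}
$$
Here $\theta>0$, $\xi\in\mathbb R$, and $b>0$ is the quantity $a/\epsilon$ of [1].

Let $\mathcal Tz=(w_x-\alpha,\ \alpha_x,\ \beta_x+k\alpha)^\top$ be the traction. The boundary conditions and the measurement are
$$\mathcal Tz(t,0)=0,\qquad \mathcal Tz(t,1)=v(t)=u(t)+d(t),\qquad X(t)=z(t,0).\tag{3}$$
The control is $u$ and the disturbance is $d$. A fixed factor in the first input of [1] has been absorbed, which changes gains by a bounded factor only. The other measurements used in [1] are determined by $X$ and the free-edge condition.

The $N$-mode plate consists of (2), (3) for $0\le n\le N$. For $n=0$ only the decoupled $\beta$ equation is physically present. Edge signals are measured in $L^2(0,L)$, so different modes are orthogonal. The state $(z,z_t)$ is measured in $H^1\times L^2$.

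**Assumption 1.** $\epsilon>\mu_1>\mu_2>0$ and $(\epsilon-\mu_1)(\epsilon-\mu_2)>\mu_1^2$.

The ordering is the one adopted in [1]. The second inequality makes the shear wave slower than all bulk and edge waves of the rotations, as Lemma 1 shows.

Throughout,
$$\tau=\sqrt\epsilon,\quad \tau_0=\sqrt{\mu_2},\quad \gamma=\frac{\theta}{2\epsilon},\quad \omega=\frac k\tau,\quad h=k^{1/3},\quad R=k^{2/5},$$
and $q(s)=\epsilon s^2-\theta s+k^2$. Thus $\tau$ and $\tau_0$ are the crossing times of the slowest and fastest characteristics, and $\omega$ is the cutoff frequency of the shear wave.

**Lemma 1.** Let
$$Q_k=\int\big(|\alpha'|^2+|\beta'+k\alpha|^2+k^2|\beta|^2\big)\,dx .$$
There is $c_1>0$ such that, for $\alpha,\beta\in H^1$,
$$Q_k\ge(1+c_1)^2\omega^2\int(\mu_1|\alpha|^2+\mu_2|\beta|^2)\,dx .$$
This holds on either half-line for every $k>0$, and on $(0,1)$ for large $k$.

The proof is in Appendix A.

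### B. Transfer function of one mode

For $s\in\mathbb C$, replace $\partial_t$ by $s$ in (2) and solve from $x=0$ with $\mathcal Tz(0)=0$. The relation $\mathcal Tz(1)=\Gamma(s)z(0)$ defines an entire $3\times3$ matrix $\Gamma$.

We use three standard facts for fixed $k$. The first two follow from the method of characteristics, with $t$ or $x$ as the evolution variable [12]. For the third, see [13].

**(P1)** The system is well posed for inputs in $L^2_{\rm loc}$, with output $X\in H^1_{\rm loc}$. From rest, $X=0$ on $[0,\tau_0]$ and $\Gamma\hat X=\hat v$. On some half-plane $\operatorname{Re}s\ge a_k$, every solution of the transformed equations (2) satisfies
$$|s\,z(0)|\le C_k\big(|\mathcal Tz(0)|+|\mathcal Tz(1)|\big).$$
In particular, $s\Gamma(s)^{-1}$ is bounded there.

**(P2)** We have $|\Gamma(s)|\le C_k(1+|s|)e^{\tau|\operatorname{Re}s|}$, so the kernel of $\Gamma(\partial_t)$ is supported in $[-\tau,\tau]$. For any initial state and $t>\tau$,
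$$\Gamma(\partial_t)X=v,\qquad \int_t^{t+1}\|(z,z_t)\|^2\le C_k\|X\|^2_{H^1(t-\tau,\,t+1+\tau)}.$$

**(P3)** The eigenvalues of the mode, with algebraic multiplicity, are the zeros of $\det\Gamma$.

### C. Controllers and their gain

A *controller* is a causal map from the measurements of all retained modes to their controls, for which the closed loop has a unique solution on every interval $[0,T]$. It may be nonlinear or time-varying, and it may couple the modes.

A controller is *$\lambda$-admissible with gain $G$* if, from rest and for every real $d$ with $\|d\|_\lambda<\infty$,
$$\|(z,z_t)\|_\lambda<\infty,\qquad \|u\|_\lambda\le G\|d\|_\lambda .$$
Let $G_N(\lambda)$ be the infimum of such $G$ over all controllers of the $N$-mode plate.

Admissibility has two immediate consequences.

**(A1)** The identity $\Gamma\hat X=\hat u+\hat d$ holds throughout $\mathbb C_\lambda$, by analytic continuation.

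**(A2)** If the open-loop response to $d$ has $X=0$ on $[0,T]$, then $u=0$ on $[0,T]$. Indeed, taking $d=0$ shows that the controller maps zero to zero. The open-loop response therefore solves the closed loop on $[0,T]$, and that solution is unique.

## III. Lower Bound for All Controllers

### A. Unstable eigenvalues near the cutoff

**Lemma 2.** There are $\delta_0,c,j_0>0$ with the following property for large $k$. On the disc $|s-i\omega|<\delta_0k$ there is an analytic row vector $\ell(s)=e_1^\top+O(1/k)$. The disc contains distinct points
$$p_j=\gamma+\frac i\tau\sqrt{k^2+\pi^2j^2}+O(1/k),\qquad j_0\le j\le ck,\tag{4}$$
at which $\ell(p_j)\Gamma(p_j)=0$.

The proof is in Appendix B. By (A1), every admissible controller must satisfy
$$\ell(p_j)\big(\hat u(p_j)+\hat d(p_j)\big)=0.\tag{5}$$

### B. A disturbance that the sensors detect late

A general disturbance reaches the sensors at time $\tau_0$, through the rotations. The exact constant requires one that stays hidden until time $\tau$ and still excites the eigenvalues (4).

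**Lemma 3.** Fix $\lambda\ge0$ and $0<\eta<\tau$. For large $k$ there is a real $d$ with $\|d\|_\lambda\le k$ whose open-loop response has $X=0$ on $[0,\tau]$, and which satisfies
$$|\ell(s)\hat d(s)|\ge c\,e^{-\eta\operatorname{Re}s}\quad\text{on } W=\{s\in\mathbb C_\lambda:\ |s+\lambda-i\omega|<2R\}.$$

The proof is in Appendix C.

### C. Interpolation estimate and main result

For $\operatorname{Re}\zeta>0$ and $0<J\le\infty$, let
$$\Psi_J(\zeta)=\int_0^J\frac{2\operatorname{Re}\zeta}{|\zeta-i\pi^2t^2/(2\tau)|^2}\,dt .$$
Poisson's formula gives $\Psi_\infty(\zeta)=\sqrt{2\tau}\operatorname{Re}(i/\zeta)^{1/2}$. With $\varphi=\arg\zeta$, its square is $\tau\cos\varphi\,(1+\sin\varphi)/\operatorname{Re}\zeta$. Hence
$$\max_{\operatorname{Re}\zeta=r}\Psi_\infty=\frac{\psi_*}{\sqrt r},\qquad \psi_*=\Big(\frac{3\sqrt3\,\tau}{4}\Big)^{1/2},\tag{6}$$
and the maximum is attained at $\arg\zeta=\pi/6$. Define
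$$\Phi(T,\nu)=\min_{r>0}\Big(Tr+\frac{\nu\psi_*}{\sqrt r}\Big)=\frac{3\sqrt3}{2}\Big(\frac{T\tau\nu^2}{2}\Big)^{1/3}.\tag{7}$$
Then $\Phi(\tau,\gamma+\lambda)=c_*(\lambda)$.

**Lemma 4.** Fix $T,\nu>0$, and put $\zeta_j=p_j-\gamma-i\omega+\nu$. Let $f$ be analytic in $D=\{\operatorname{Re}\zeta>0,\ |\zeta|<R\}$. Suppose that $|f(\zeta)|\le Ke^{-T\operatorname{Re}\zeta}$ in $D$ and that $f(\zeta_j)=1$ whenever $\zeta_j\in D$. Then, uniformly in $f$,
$$\log K\ge(\Phi(T,\nu)-o(1))\,h .$$

*Proof.* We use that $f'$ inherits the smallness of both $f$ and $1-f$. This device is familiar from the polynomial $abc$ theorem [14].

Fix a small $\delta>0$. Let $S$ be the segment $\arg\zeta=\pi/6$, $\delta\le\operatorname{Re}\zeta\le1/\delta$. Choose $J<\infty$ so that $\nu\Psi_J\ge\nu\Psi_\infty-\delta$ on $S$, and set
$$B(\zeta)=\prod_{j_0\le j\le Jh^2}\frac{\zeta-\zeta_j}{\zeta+\bar\zeta_j}.$$
Then
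$$\log\frac1{|B(\zeta)|}=\frac12\sum_j\log\Big(1+\frac{4\operatorname{Re}\zeta\operatorname{Re}\zeta_j}{|\zeta-\zeta_j|^2}\Big).$$
By (4), $\zeta_j=\nu+ih\pi^2(j/h^2)^2/(2\tau)+o(1)$ for these $j$. Three estimates follow:

- $\log|B(h\zeta)|=-h(\nu\Psi_J(\zeta)+o(1))$ on $S$, by Riemann sums;
- $\log(1/|B|)=O(h^2/R)=o(h)$ for $|\zeta|\ge R/2$, $\operatorname{Re}\zeta\ge0$;
- $B'/B=O(1)$ for $\operatorname{Re}\zeta\ge\delta h/2$.

Since $K\ge1$, the maximum principle for $(1-f)/B$ gives
$$|1-f|\le Ke^{o(h)}|B|\quad\text{in }D.$$

Let $D'=\{\operatorname{Re}\zeta\ge\delta h,\ |\zeta|\le R/2\}$. Cauchy's estimate on unit circles yields two bounds in $D'$:
$$|f'|\le Ke^{o(h)}|B|,\qquad |f'|\le CKe^{-T\operatorname{Re}\zeta}.$$
Use the first on the straight part of $\partial D'$ and the second on the arc. The maximum principle for $f'e^{T\zeta}/B$ then gives
$$|f'(\zeta)|\le Ke^{T\delta h+o(h)}\,|e^{-T\zeta}B(\zeta)|\quad\text{in }D'.$$

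Integrate $f'$ along $hS$, bounding $1-f$ at the left endpoint and $f$ at the right endpoint. By (6) and (7),
$$1\le Ke^{o(h)}\Big[e^{-h(\nu\psi_*/\sqrt\delta-\delta)}+e^{-h(\Phi(T,\nu)-T\delta-\delta)}+e^{-hT/\delta}\Big].$$
For small $\delta$ the middle term is the largest. Let $k\to\infty$ and then $\delta\to0$. $\square$

**Theorem 1.** Under Assumption 1, for every $\lambda\ge0$,
$$\liminf_{N\to\infty}\ k_N^{-1/3}\log G_N(\lambda)\ \ge\ c_*(\lambda).$$

*Proof.* Consider a $\lambda$-admissible controller with gain $G$, and fix $0<\eta<\min\{\gamma,\tau\}$. Apply the disturbance of Lemma 3 in mode $N$ and no disturbance in the other modes. By (A2), $u=0$ on $[0,\tau]$. For the component of $u$ in mode $N$, the Cauchy–Schwarz inequality gives
$$|\hat u(s)|\le CGk\,e^{-\tau\operatorname{Re}s},\qquad \operatorname{Re}s\ge-\lambda+\eta .$$

Regard $f=-\ell\hat u/(\ell\hat d)$ as a function of $\zeta=s+\lambda-\eta-i\omega$. By Lemma 3 and (5), it satisfies the hypotheses of Lemma 4 with
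$$K=CGk,\qquad T=\tau-\eta,\qquad \nu=\gamma+\lambda-\eta .$$
Thus $\log G\ge(\Phi(\tau-\eta,\gamma+\lambda-\eta)-o(1))h$, uniformly over controllers. Let $\eta\to0$. $\square$

## IV. Controller Design

### A. The Blaschke product of the spectrum

The controller must handle all eigenvalues to the right of $-\lambda$, including those of the rotations. The next lemma bounds their combined effect without locating them.

**Lemma 5.** There is $C_1\ge1$, depending only on $\epsilon,\mu_1,\mu_2$, with the following property. Fix $\lambda\ge0$ and $r>0$. Let $B$ be the Blaschke product of $\mathbb C_\lambda$ formed with all eigenvalues of the mode in $\mathbb C_\lambda$. For large $k$, the strip $|\operatorname{Re}s-rh|\le1$ lies to the right of the spectrum, and uniformly on it
$$\log\frac1{|B(s)|}\le\Big(\frac{\psi_*}{\sqrt r}\max\{\gamma+\lambda,\ C_1\lambda\}+o(1)\Big)h .$$

The proof is in Appendix D.

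### B. Filter and control law

Fix $\delta>0$, and put $\lambda'=\lambda+\delta$, $\tau'=\tau+\delta$ and $c_0=\lambda'+1$. By (P2),
$$\widetilde\Gamma(s)=\frac{e^{-\tau s}\Gamma(s)}{s+c_0}$$
is bounded on $\mathbb C_{\lambda'}$. By (P3), $\det\widetilde\Gamma=BH$, where $B$ is the Blaschke product of the eigenvalues in $\mathbb C_{\lambda'}$ and $H$ is bounded and has no zeros.

By (P1), $|\det\widetilde\Gamma|$ is bounded below on the strip $a_k\le\operatorname{Re}s\le a_k+2$. Hence so are $|B|$ and $|H|$. Harnack's inequality for $\log(\|H\|_\infty/|H|)$ then bounds $1/H$ on $-\lambda''\le\operatorname{Re}s\le a_k$, for every $\lambda''<\lambda'$. Using (P1) to the right of this strip, we obtain
$$(s+c_0)B\,\Gamma^{-1}=e^{-\tau s}H^{-1}\operatorname{adj}\widetilde\Gamma\ \in H^\infty(\mathbb C_{\lambda''}).\tag{8}$$

Let $\bar\nu=\max\{\gamma+\lambda',C_1\lambda'\}$, and let $r$ be the minimizer in (7) for $(\tau',\bar\nu)$. Take $s_0=rh$ for large $k$, and $s_0=a_k+1$ for the finitely many other modes. In both cases
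$$M=\sup_{|\operatorname{Re}\zeta-s_0|\le1}\Big|\frac{e^{\tau'\zeta}}{B(\zeta)}\Big|<\infty .$$

With $\Lambda=s_0+\lambda'+2$, define a version of Hermite's interpolation integral:
$$I(s)=\frac1{2\pi i}\int_{s_0-i\infty}^{s_0+i\infty}\frac{e^{\tau'\zeta}}{B(\zeta)}\,\frac{\Lambda\,d\zeta}{(\Lambda+s-\zeta)(s-\zeta)},$$
$$F(s)=\begin{cases}e^{-\tau's}B(s)I(s),&\operatorname{Re}s>s_0,\\[2pt] 1+e^{-\tau's}B(s)I(s),&-\lambda'<\operatorname{Re}s<s_0 .\end{cases}$$

The jump of $I$ across the line, from left to right, is $e^{\tau's}/B(s)$. Therefore $F$ is analytic on $\mathbb C_{\lambda'}$. It is real on the real axis because the spectrum is symmetric. Moving the line of integration one unit away from $s$ gives $|I|\le\Lambda M/2$. Thus, on $\mathbb C_{\lambda'}$,
$$e^{\tau's}F\in H^\infty,\qquad 1-F\in BH^\infty,\qquad \|F\|_\infty\le1+e^{\tau'\lambda'}\Lambda M .\tag{9}$$

With the measured signal $Y=\dot X+c_0X$, the control law for the mode is
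$$\hat u=F\hat u-e^{\tau s}F\,\widetilde\Gamma\,\hat Y .\tag{10}$$
It has the classical structure of a disturbance observer [15]. By (9), both operators on the right are causal and delay their argument by at least $\delta$. The closed loop is therefore uniquely solvable by the method of steps.

### C. Closed-loop result

**Theorem 2.** Let Assumption 1 hold, and fix $\lambda\ge0$ and $\delta>0$. Apply (10) in each mode $n\le N$. For every $\lambda''\in[\lambda,\lambda+\delta)$ and every finite-energy initial state,
$$\|(z,z_t)(t)\|\le C_{N,\lambda''}\,e^{-\lambda''t}\big(\|(z,z_t)(0)\|+\|d\|_{\lambda''}\big).\tag{11}$$
The controller is $\lambda$-admissible, with a gain $G$ such that
$$\limsup_{N\to\infty}k_N^{-1/3}\log G\le\Phi\big(\tau+\delta,\ \max\{\gamma+\lambda+\delta,\ C_1(\lambda+\delta)\}\big).$$

*Proof.* Consider one mode. Set $X^\flat=X-X(0)e^{-c_0t}$ for $t\ge0$, and extend $X^\flat$ and $v$ by zero to $t<0$. Then $(\partial_t+c_0)X^\flat=Y$.

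Write $\Gamma(\partial_t)X^\flat=v+d_0$. By linearity and (P1), $d_0$ depends only on the initial state and vanishes when that state is zero. By (P2), $d_0$ is locally square integrable, is supported in $t\ge-\tau$, and equals $-\Gamma(-c_0)X(0)e^{-c_0t}$ for $t>\tau$. Hence
$$\|e^{\lambda't}d_0\|_{L^2(\mathbb R)}\le C_k\|(z,z_t)(0)\| .$$

Substitution in (10) gives
$$\hat u=-F(\hat d+\hat d_0),\qquad \hat Y=(s+c_0)\Gamma^{-1}(1-F)(\hat d+\hat d_0).$$
By (8) and (9), the norms $\|u\|_{\lambda''}$ and $\|Y\|_{\lambda''}$ are bounded by a constant times $\|(z,z_t)(0)\|+\|d\|_{\lambda''}$. The same follows for $X$ and $\dot X$, and by (P2) for the state. Well-posedness on unit time intervals turns this integral bound into (11).

From rest we have $\hat u=-F\hat d$, so the gain is at most the largest $\|F\|_\infty$ among the modes $n\le N$. Lemma 5, applied with $\lambda'$, gives $\log M\le(\Phi(\tau',\bar\nu)+o(1))h$. Since $\Lambda=O(h)$, the claim follows from (9). $\square$

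**Corollary 1.** Under Assumption 1, put $\lambda_0=\gamma/C_1$. For $0\le\lambda\le\lambda_0$,
$$\lim_{N\to\infty}\frac{\log G_N(\lambda)}{(\pi N/L)^{1/3}}=\frac{3\sqrt3}{4}\left(\frac{(\theta+2\epsilon\lambda)^2}{\epsilon}\right)^{1/3}.$$
For every $\lambda\ge0$, the lower and upper limits lie in $[c_*(\lambda),\,C_1^{2/3}c_*(\lambda)]$.

*Proof.* Combine Theorems 1 and 2 and let $\delta\to0$. The number $\max\{\gamma+\lambda,C_1\lambda\}$ equals $\gamma+\lambda$ for $\lambda\le\lambda_0$, and it never exceeds $C_1(\gamma+\lambda)$. $\square$

## V. Gain Margin and Finite Settling

### A. Uncertain actuator gain

Replace the input in (3) by $v=gu+d$, where $g$ is an unknown real constant. Let $\rho_N(\lambda)$ be the supremum of those $\rho\in(0,1)$ for which one linear time-invariant controller, acting mode by mode, is $\lambda$-admissible for every $g\in[1-\rho,1+\rho]$.

**Corollary 2.** Under Assumption 1, for each $\lambda\ge0$ there are $c,C>0$ such that, for large $N$,
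$$e^{-CN^{1/3}}\le\rho_N(\lambda)\le e^{-cN^{1/3}}.$$

*Proof.* The loop with gain $g$ is the nominal loop with disturbance $d+(g-1)u$. The lower bound therefore follows from Theorem 2 and the small-gain theorem.

For the upper bound, write the closed loop of mode $N$ as $\hat u=-T_g\hat d$, with $T_g\in H^\infty(\mathbb C_\lambda)$. The same observation gives
$$\big(I+(g-1)T_1\big)\big(I-(g-1)T_g\big)=I,$$
where $I$ is the identity matrix. So the eigenvalues of $T_1(s)$ avoid the two real rays $|\zeta|\ge1/\rho$.

As in [9], map the complement of these rays into the unit disc by
$$\phi(\zeta)=\frac{\rho\zeta}{1+\sqrt{1-\rho^2\zeta^2}} .$$
Then $\phi(0)=0$ and $\phi(1)\ge\rho/2$. The function
$$f(s)=1-\det\big(I-\phi(T_1(s))/\phi(1)\big)$$
is analytic on $\mathbb C_\lambda$ and bounded by $27\rho^{-3}$. By (5), $T_1(p_j)$ has the eigenvalue $1$, so $f(p_j)=1$.

By (P1) and (A2), $e^{\tau_0s}T_1$ is bounded, and hence so is $e^{\tau_0s}f$. The maximum principle gives $|f(s)|\le27\rho^{-3}e^{-\tau_0(\operatorname{Re}s+\lambda)}$. Lemma 4 now yields
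$$3\log(1/\rho)\ge(\Phi(\tau_0,\gamma+\lambda)-o(1))h.\qquad\square$$

### B. The cost of finite settling

A family of controllers, one for each $N$, has *finite settling* if there are a time $T_*$ and a monic polynomial $\chi$, both independent of $N$, with the following property. From rest, every disturbance supported in $[0,\tau_0]$ gives $\chi(\partial_t)X=0$ for $t>T_*$.

**Remark 1.** Any design that realizes the target dynamics of [1], with fixed design parameters, has finite settling. Once the disturbance stops, the transport part of the observer error vanishes in a time independent of $n$. After a further such time, only the exponentials generated by the target ODE and the observer-error ODE remain. Their six exponents are design parameters that do not depend on $n$.

**Theorem 3.** Under Assumption 1, the gains of a family of $\lambda$-admissible controllers with finite settling are at least $e^{cN}$, for some $c>0$ and all large $N$.

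*Proof.* In mode $N$, take $d=\cos(\omega t)e_1$ on $[0,\tau_0]$ and zero afterwards. The distribution $\chi(\partial_t)v=\Gamma(\partial_t)\chi(\partial_t)X$ is supported in $[0,T_*+\tau]$. Its transform $V=\chi\hat v$ is therefore entire. Testing against $e^{-st}$ times a fixed cutoff gives
$$|V(s)|\le C(1+G)(1+|s|)^{\deg\chi}e^{(T_*+\tau+1)|\operatorname{Re}s|}.$$

Fix a small $\delta<\delta_0/5$. By (4) and (5), $\ell V$ has at least $c\sqrt\delta\,k$ zeros in $|s-i\omega|\le\delta k$, with $c$ independent of $\delta$. Their Blaschke factors for the concentric disc of radius $5\delta k$ have modulus below $1/2$ at $s_*=i\omega+\delta k$. For sufficiently small $\delta$ it follows that
$$|\ell V(s_*)|\le C(1+G)k^{\deg\chi}e^{5(T_*+\tau+1)\delta k}\,2^{-c\sqrt\delta k}\le(1+G)e^{-c'k}.$$

On the other hand, $|\chi(s_*)|\ge1$ for large $k$, and direct integration gives $|\ell\hat d(s_*)|\ge c/k$. By (A2), $|\hat u(s_*)|\le CGe^{-\tau_0\delta k}$. Together these bounds give $c/k\le C(1+G)e^{-c''k}$, which proves the claim. $\square$

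## VI. Example

The simulation in [1] uses $\epsilon=3$, $\mu_1=1.8$, $\mu_2=0.2$, $\theta=0.057$ and $L=9$. Assumption 1 holds because $1.2\cdot2.8=3.36>3.24$.

Corollary 1 gives $N^{-1/3}\log G_N(0)\to0.0939\ldots$. The state-feedback parameters chosen in [1] correspond to the rate $\lambda=4.5$ for the state norm. At that rate, Theorem 1 gives $\log G_N(4.5)\ge5.7\,N^{1/3}$ for large $N$. These statements are asymptotic and do not evaluate the gain at the simulated value $N=3$.

## VII. Conclusion and Future Work

Under Assumption 1, giving up finite settling lowers the disturbance gain of the $N$-mode plate from at least $e^{cN}$ to $\exp(\Theta(N^{1/3}))$. No causal controller using the same sensors and actuators can lower this order further.

The constant in the exponent is identified only for $\lambda\le\lambda_0$. For larger rates the cutoff frequencies of the rotations may contribute, and the exact constant remains open. We have not estimated the amplification of sensor noise or the growth of the prefactor in (11).

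## Appendix A. Proof of Lemma 1: The Rotations Are Faster Than the Shear Wave

On a half-line we may take real functions and rescale to $k=1$. For $0<t<1$, put $a_1=\sqrt{t(1-t)}$ and $a_2=t^2/a_1$. Expansion gives
$$
\begin{aligned}
&\alpha'^2+\beta'^2+2\alpha\beta'+(1-t)\alpha^2+\frac{t^2}{1-t}\beta^2\\
&\quad=(\alpha'+a_1\alpha-t\beta)^2+(\beta'+(1-t)\alpha+a_2\beta)^2-\frac{d}{dx}\big(\sqrt{a_1}\,\alpha-\sqrt{a_2}\,\beta\big)^2 .
\end{aligned}
$$
The integral of the right side over $(0,\infty)$ is nonnegative. Hence
$$Q_1\ge\int_0^\infty\Big[t\alpha^2+\Big(1-\frac{t^2}{1-t}\Big)\beta^2\Big]dx .$$

Assumption 1 says that the second coefficient exceeds $\mu_2/\epsilon$ at $t=\mu_1/\epsilon$. A slightly larger $t$ proves the claim on $(0,\infty)$. The reflection $(x,\alpha)\mapsto(-x,-\alpha)$ gives the other half-line.

On $(0,1)$, take smooth $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$, each vanishing near one endpoint. Then
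$$\sum_iQ_k(\chi_i\alpha,\chi_i\beta)=Q_k(\alpha,\beta)+\int(\chi_1'^2+\chi_2'^2)(|\alpha|^2+|\beta|^2)\,dx .$$
For large $k$ the last term is absorbed by decreasing $c_1$. $\square$

## Appendix B. Proof of Lemma 2: Eigenvalues Near the Cutoff

### 1) Splitting of the spatial system

Write $\mathcal Tz=(t_1,t_2,t_3)^\top$. The transformed equations are
$$
\begin{aligned}
w'&=t_1+\alpha,& t_1'&=qw-k\beta-\xi(t_1+\alpha),\\
\alpha'&=t_2,& t_2'&=\mu_1s^2\alpha-bt_1+kt_3,\\
\beta'&=t_3-k\alpha,& t_3'&=(\mu_2s^2+k^2+b)\beta-bkw .
\end{aligned}
$$
Let $Z=(w,t_1/k,\alpha,\beta,t_2/k,t_3/k)^\top$ and $\sigma=s/k$. For bounded $\sigma$, the system is $Z'=\mathcal MZ$ with
$$\mathcal M=\begin{bmatrix}\mathcal M_w&O(1)\\ O(1)&k\mathcal M_r(\sigma)+O(1/k)\end{bmatrix},\qquad \mathcal M_w=\begin{bmatrix}0&k\\ q/k&-\xi\end{bmatrix}.$$
Here $\mathcal M_r(\sigma)$ is the first-order form of the Euler–Lagrange equations of $Q_1+\sigma^2\int(\mu_1|\alpha|^2+\mu_2|\beta|^2)$.

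At $\sigma=i/\tau$ this form is coercive on both half-lines, by Lemma 1. Testing it on slowly cut-off plane waves shows that $\mathcal M_r$ has no imaginary eigenvalue. By reflection symmetry, it has two eigenvalues in each open half-plane. Coercivity also excludes nonzero decaying solutions that are traction-free at the endpoint of either half-line. At the same $\sigma$, the limit of $\mathcal M_w/k$ is nilpotent.

Consequently, for $|\sigma-i/\tau|<\delta_0$ with $\delta_0$ small, $\mathcal M$ has three analytic Riesz projections $\Pi_0,\Pi_+,\Pi_-$ of rank two. They lie within $O(1/k)$ of those of the block-diagonal limit of $\mathcal M/k$. After shrinking $\delta_0$, there is $c>0$ with
$$|e^{-\mathcal M}\Pi_+|+|e^{\mathcal M}\Pi_-|\le Ce^{-4ck},\qquad |e^{\mathcal M}\Pi_0|\le Ce^{ck}.$$

### 2) Elimination of the rotations

We have $\Gamma/k=\mathcal Ne^{\mathcal M}\mathcal J$, where $\mathcal J$ inserts a displacement with zero traction and $\mathcal N$ extracts the scaled traction. The absence of decaying traction-free solutions gives
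$$\mathcal Ne^{\mathcal M}\Pi_+\mathcal J=\begin{bmatrix}a_+\\ I_2\end{bmatrix}E\begin{bmatrix}a_-&I_2\end{bmatrix},\qquad a_\pm=O(1/k),\quad |E^{-1}|\le Ce^{-4ck},$$
with analytic factors. The vectors $\ell_0=(1,-a_+)$ and $r_0=(1,-a_-^\top)^\top$ annihilate this matrix on the left and on the right. The remainder of $\Gamma/k$ is $O(e^{ck})$.

Inverting the lower right block of $\Gamma/k$, we obtain an analytic $\ell=\ell_0+O(e^{-3ck})$ such that $\ell\Gamma=(\Delta,0,0)$. Moreover,
$$\Delta=\ell\Gamma r_0=k\,\ell_0\mathcal Ne^{\mathcal M}\Pi_0\mathcal Jr_0+O(ke^{-2ck}).$$

### 3) Zeros of $\Delta$

The range of $\Pi_0$ is a graph of slope $O(1/k)$ over the first two coordinates. In those coordinates $\mathcal M$ acts as $\mathcal C=\mathcal M_w+O(1/k)$. Also $\ell_0\mathcal N=(0,1)+O(1/k)$ and $\Pi_0\mathcal Jr_0=(1,0)^\top+O(1/k)$.

Let $m=\frac12\operatorname{tr}\mathcal C=-\xi/2+O(1/k)$. Then $(\mathcal C-m)^2=\kappa^2I_2$ with $\kappa^2=q+O(1)$, and
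$$e^{\mathcal C}=e^m\Big(\cosh\kappa+\frac{\sinh\kappa}{\kappa}(\mathcal C-m)\Big).$$

Parametrize $s=\gamma+\frac i\tau(k^2-\epsilon\gamma^2-\kappa_0^2)^{1/2}$, so that $q=\kappa_0^2$. Suppose that $|\operatorname{Re}\kappa_0|\le1$ and that $|\kappa_0|$ lies between a large constant and a small multiple of $k$. Then $\kappa=\kappa_0+O(1/|\kappa_0|)$, and the preceding formulas give
$$e^{-m}\Delta=\kappa_0\sinh\kappa_0+O(1).$$
By Rouché's theorem, $\Delta$ has a zero at $\kappa_0=i\pi j+O(1/j)$ for each $j_0\le j\le ck$. At this zero $\kappa_0^2=-\pi^2j^2+O(1)$, which is (4). $\square$

## Appendix C. Proof of Lemma 3: The Hidden Disturbance

### 1) A pure shear wave

Let $\sigma_i$ be the distinct roots with nonnegative real part of
$$P(\sigma)=(\epsilon-\mu_1)(\epsilon-\mu_2)\sigma^4+\epsilon\sigma^2+1 .$$
None of them equals $\pm i/\tau$. For a small fixed $\delta\in(0,1)$, chosen below, let
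$$\Omega=\{\operatorname{Re}s>\gamma+1\}\setminus\bigcup_i\{|s-k\sigma_i|\le\delta k\}.$$

Put $\langle s\rangle=k+|s|$. Since $q=\epsilon(s-\gamma)^2+k^2-\epsilon\gamma^2$, the principal root $\kappa_0=\sqrt q$ is analytic near $\overline\Omega$. It satisfies
$$\operatorname{Re}\kappa_0\ge\tau(\operatorname{Re}s-\gamma),\qquad |\kappa_0|^2\ge c\langle s\rangle .$$

The function $e^{\kappa x}(1,A_1,A_2)^\top$ solves the transformed equations when
$$
\begin{aligned}
\kappa^2-q&=\kappa A_1-kA_2-\xi\kappa,\\
(\kappa^2-\mu_1s^2-k^2-b)A_1-k\kappa A_2&=-b\kappa,\\
k\kappa A_1+(\kappa^2-\mu_2s^2-k^2-b)A_2&=-bk .
\end{aligned}
$$
Let $|\kappa-\kappa_0|\le|\xi|+1$. The determinant of the last two equations is $k^4P(s/k)+O(\langle s\rangle^3)$. On $\overline\Omega$ its modulus is at least $c_\delta\langle s\rangle^4$ for large $k$. Thus $A_1,A_2=O(1/\langle s\rangle)$.

Dividing the first equation by $\kappa+\kappa_0$ gives $\kappa-\kappa_0=-\xi/2+o(1)$. By Rouché's theorem there is exactly one root in the disc. It is analytic in $s$ and respects complex conjugation.

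The traction of this solution is
$$e^{\kappa x}(\kappa-A_1,\ \kappa A_1,\ \kappa A_2+kA_1)^\top=e^{\kappa x}(\kappa-A_1)\big(e_1+\rho(s)\big),$$
where $\rho=O(k^{-1/2})$ uniformly on $\overline\Omega$. Normalize the solution to have traction $e_1+\rho$ at $x=1$. Its value and traction at $x=0$ are then $O(e^{-\tau\operatorname{Re}s})$. Removing that traction by (P1), we get
$$|\Gamma(s)^{-1}(e_1+\rho(s))|\le C_ke^{-\tau\operatorname{Re}s}\quad\text{for large }\operatorname{Re}s.\tag{C.1}$$

### 2) A multiplier that is small on the excluded discs

Let $\zeta_i=k(\sigma_i+\delta)$. Define $m=m_0m_1$ by
$$m_0(s)=\sum_\pm\Big(\frac{R}{s+\lambda\pm i\omega+R}\Big)^2,\qquad m_1(s)=\prod_i\Big(\frac{s-\zeta_i}{s+\bar\zeta_i}\Big)^{\lceil\eta'k\rceil}.$$
We estimate $m_1$ through the identity
$$\Big|\frac{s+\bar\zeta_i}{s-\zeta_i}\Big|^2=1+\frac{4\operatorname{Re}s\operatorname{Re}\zeta_i}{|s-\zeta_i|^2}.\tag{C.2}$$

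On $W$ we have $|s-\zeta_i|\ge ck$, uniformly for small $\delta$. Hence $\big|\log|m_1|\big|\le C_0\eta'|\operatorname{Re}s|$ there for large $k$, with $C_0$ independent of $\delta$ and $\eta'$. Take $\eta'=\eta/C_0$. Since $|m_0|\ge1/10$ on $W$,
$$|m(s)|\ge c\,e^{-\eta\operatorname{Re}s}\quad\text{on }W.\tag{C.3}$$

On the part of the $i$th excluded disc where $\operatorname{Re}s\ge0$, the quantity (C.2) is at least $1+\operatorname{Re}s/(\delta k)$. Put $S=1+\max_i|\sigma_i|$. Concavity of the logarithm gives
$$\log\frac1{|m_1(s)|}\ge\frac{\eta'}{2S}\log\Big(1+\frac S\delta\Big)\operatorname{Re}s .$$
Fix $\delta$ so small that the right side is at least $\tau\operatorname{Re}s$.

Then $|e^{\tau s}m_1|\le C$ on $\partial\Omega$, and therefore
$$\int_{\partial\Omega}|e^{\tau s}m\rho|\,|ds|=O(Rk^{-1/2})=o(1).\tag{C.4}$$
By (C.2), $m_1$ is also bounded on $\mathbb C_\lambda$ uniformly in $k$. So $m$ is the transform of a real causal function $g_0$ with $\|g_0\|_\lambda=O(\sqrt R)$.

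### 3) The disturbance

Let $g_1$ be the inverse Laplace transform of $m\rho$ along a line to the right of all the discs. It is real and causal. By (C.1), the input $g_0e_1+g_1$ produces $X=0$ on $[0,\tau]$. By causality, so does
$$d=g_0e_1+g_1\mathbf 1_{[0,\tau]} .$$

Move the inversion contour to $\partial\Omega$. By (C.4), $g_1=o(1)$ uniformly on $[0,\tau]$. Hence $\|d\|_\lambda\le k$ for large $k$, and the transform of $g_1\mathbf 1_{[0,\tau]}$ is $o(1)$ for $-\lambda\le\operatorname{Re}s\le\gamma+2$.

For $s\in W$ with $\operatorname{Re}s\ge\gamma+2$, that transform equals
$$\frac1{2\pi i}\int_{\partial\Omega}m(\zeta)\rho(\zeta)\frac{1-e^{-\tau(s-\zeta)}}{s-\zeta}\,d\zeta=m(s)\rho(s)+o(1)e^{-\tau\operatorname{Re}s},$$
by Cauchy's formula and (C.4).

With (C.3) and $\eta<\tau$, we conclude that $\hat d=m\,(e_1+o(1))$ on $W$. Since $\ell=e_1^\top+O(1/k)$, the lemma follows. $\square$

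## Appendix D. Proof of Lemma 5: A Trace Bound for the Spectrum

### 1) Decoupling

Let $\mathsf A$ be the generator of (2), (3) with $v=0$. For a state $f$, use the energy norm
$$\|f\|^2=b\int\big(|w'-\alpha|^2+|kw-\beta|^2+\epsilon|w_t|^2\big)+Q_k+\int\big(\mu_1|\alpha_t|^2+\mu_2|\beta_t|^2\big).$$
Integration by parts gives
$$\operatorname{Re}\langle\mathsf Af,f\rangle=b\operatorname{Re}\int(\theta w_t+\xi w')\bar w_t .$$

Define $\mathcal L\alpha\in H^1$ by
$$\int\big((\mathcal L\alpha)'\bar\phi'+k^2\mathcal L\alpha\,\bar\phi\big)=\int\alpha\bar\phi'\quad\text{for all }\phi\in H^1 .$$
Then $\|(\mathcal L\alpha)'\|_{L^2}^2+k^2\|\mathcal L\alpha\|_{L^2}^2\le\|\alpha\|_{L^2}^2$.

Replace the coordinate $w$ by $\tilde w=w-\mathcal L\alpha$, keeping the velocity $w_t$. On the domain of $\mathsf A$, the function $\tilde w$ satisfies Neumann conditions, and
$$\partial_t\tilde w=w_t-\mathcal L\alpha_t,\qquad \epsilon\,\partial_tw_t=\tilde w''-k^2\tilde w+k\beta+\theta w_t+\xi w'.$$

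Let $\|f\|_0$ be the energy norm with $w'-\alpha$ and $kw-\beta$ replaced by $\tilde w'$ and $k\tilde w$. Lemma 1 gives $\|(\alpha,\beta)\|_{L^2}\le C\|f\|_0/k$, so $\|f\|=(1+O(1/k))\|f\|_0$.

In these coordinates $\mathsf A=\mathsf A_0+\mathsf V$, with $\mathsf V$ bounded uniformly in $k$. The operator $\mathsf A_0$ is skew-adjoint for $\|\cdot\|_0$ and is the direct sum of two parts:

- a shear part, with frequencies $\pm\omega_j$, where $\omega_j=\sqrt{k^2+\pi^2j^2}/\tau$ and $j\ge0$;
- a rotation part, associated with $Q_k$, whose frequencies have modulus at least $(1+c_1)\omega$.

In particular, the real parts of the eigenvalues of $\mathsf A$ are bounded uniformly in $k$. For any $\delta>0$ and large $k$, Young's inequality gives
$$\operatorname{Re}\langle(\mathsf A+\lambda)f,f\rangle\le\mathcal W(f):=(\lambda+\delta)\|f\|_0^2+b\theta\|w_t\|_{L^2}^2+C_\delta\|\tilde w'\|_{L^2}^2 .$$

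### 2) The trace inequality

The next step is a determinant estimate of the kind used for non-self-adjoint operators in [16]. Take finitely many eigenvalues in $\mathbb C_\lambda$, and let $\mathsf A_1$ be the restriction of $\mathsf A+\lambda$ to the sum of their root spaces. For $s$ in the strip, set
$$\zeta=s+\lambda,\qquad \mathsf K=(\mathsf A_1+\bar\zeta)(\zeta-\mathsf A_1)^{-1}.$$
The corresponding partial Blaschke product has modulus $1/|\det\mathsf K|$. With $f=(s-\mathsf A)^{-1}g$,
$$\|\mathsf Kg\|^2-\|g\|^2=4\operatorname{Re}\zeta\,\operatorname{Re}\langle\mathsf A_1f,f\rangle\le4\operatorname{Re}\zeta\,\mathcal W(f).$$

Use $\log\det(\mathsf K^*\mathsf K)\le\operatorname{tr}(\mathsf K^*\mathsf K-I)$ and exhaust the eigenvalues. This gives
$$\log\frac1{|B(s)|}\le2\operatorname{Re}\zeta\ \big\|\mathcal W^{1/2}(s-\mathsf A)^{-1}\big\|^2_{\rm HS},$$
where HS denotes the Hilbert–Schmidt norm.

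We have $(s-\mathsf A)^{-1}=(s-\mathsf A_0)^{-1}(I+O(1/h))$, and the two norms agree up to a factor $1+O(1/k)$. Therefore
$$\log\frac1{|B(s)|}\le(1+o(1))\sum_\phi\mathcal W(\phi)\,\frac{2rh}{(rh)^2+(\operatorname{Im}s-\varpi_\phi)^2}.\tag{D.1}$$
The sum runs over an orthonormal eigenbasis of $\mathsf A_0$ adapted to its two parts, with eigenvalues $i\varpi_\phi$.

For a rotation eigenvector, $\mathcal W(\phi)=\lambda+\delta$. For the $j$th shear eigenvector, half of the energy is kinetic, so
$$\mathcal W(\phi)\le\gamma+\lambda+\delta+C_\delta\frac{j^2}{k^2+j^2}.$$

### 3) The shear terms

Fix a large $J$. For $j>Jh^2$, consecutive frequencies are at least $cJ/h$ apart. These terms therefore contribute at most $C_\delta h/J+o(1)$ to (D.1).

The terms with $j\le Jh^2$ form Riemann sums for $\Psi_J$, as in Lemma 4, uniformly in $\operatorname{Im}s$. The clusters at $\pm\omega$ are a distance $2\omega$ apart, so the farther one contributes $o(1)$. By (6), the total is at most
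$$\Big((\gamma+\lambda+\delta)\frac{\psi_*}{\sqrt r}+o(1)\Big)h .$$
It is $o(1)$ when $|\operatorname{Im}s|\ge(1+c_1/2)\omega$.

### 4) The rotation terms

We first show that an interval of length $l\ge1$ contains at most
$$C(\sqrt{kl}+l)\tag{D.2}$$
rotation frequencies, with $C$ depending only on $\mu_1,\mu_2$.

Periodic functions have codimension two in the domain of $Q_k$. By the min–max principle, it suffices to count periodic frequencies. The positive ones are the numbers $k\varsigma$ for which
$$(\varkappa^2+1-\mu_1\varsigma^2)(\varkappa^2+1-\mu_2\varsigma^2)-\varkappa^2=0,\qquad \varkappa\in\tfrac{2\pi}k\mathbb Z .$$

This even quartic in $\varkappa$ has no root of multiplicity three or more. Such a root would be zero and would force $\{1-\mu_1\varsigma^2,1-\mu_2\varsigma^2\}=\{0,1\}$, which is impossible. The roots are therefore $\frac12$-Hölder in $\varsigma$ on bounded intervals. For large $\varsigma$ they are $\pm\sqrt{\mu_i}\,\varsigma$ times analytic functions of $\varsigma^{-2}$, and so are Lipschitz.

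Thus, as $\varsigma$ ranges over an interval of length $l/k$, the real roots stay in four intervals of length $C(\sqrt{l/k}+l/k)$. Counting lattice points proves (D.2).

Now sum (D.2) over dyadic distances from $\operatorname{Im}s$. The rotation terms in (D.1) total at most
$$(\lambda+\delta)\Big(\frac{C_2}{\sqrt r}+o(1)\Big)h,$$
where $C_2$ depends only on $\mu_1,\mu_2$. If $|\operatorname{Im}s|\le(1+c_1/2)\omega$, all these frequencies are at distance at least $ck$ from $\operatorname{Im}s$. The same summation then gives $O(h/k)=o(1)$.

For each $s$, at most one of the two main contributions is therefore present. Put $C_1=\max\{1,C_2/\psi_*\}$. Letting $k\to\infty$, then $J\to\infty$, and then $\delta\to0$ proves the lemma. $\square$

## References

[1] X. Huang and J. Wang, "Rapid boundary stabilization of two-dimensional elastic plates with in-domain aeroelastic instabilities," arXiv:2602.10567, 2026.

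[2] G. Chen, R. Vazquez, and M. Krstic, "Rapid stabilization of Timoshenko beam by PDE backstepping," *IEEE Trans. Automat. Control*, 2024.

[3] B. Allibert, "Analytic controllability of the wave equation over a cylinder," *ESAIM Control Optim. Calc. Var.*, vol. 4, pp. 177–207, 1999.

[4] B. Allibert and S. Micu, "Controllability of analytic functions for a wave equation coupled with a beam," *Rev. Mat. Iberoamericana*, vol. 15, 1999.

[5] S. Huang, C. Quan, and G. Wang, "Asymptotic growth of optimal stabilization prefactors for the Schrödinger equations," arXiv:2609.28055, 2026.

[6] L. Gagnon, A. Hayat, S. Marx, S. Xiang, and C. Zhang, "Quantitative Fredholm backstepping and rapid stabilization," arXiv:2605.17941, 2026.

[7] S. Skogestad and I. Postlethwaite, *Multivariable Feedback Control: Analysis and Design*, 2nd ed. Wiley, 2005.

[8] S. Gumussoy and H. Özbay, "Control of systems with infinitely many unstable modes and strongly stabilizing controllers achieving a desired sensitivity," arXiv:2003.01003.

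[9] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Automat. Control*, vol. 30, 1985.

[10] P. P. Khargonekar and K. R. Poolla, "Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers," *Systems Control Lett.*, vol. 6, 1986.

[11] H. Logemann, R. Rebarber, and G. Weiss, "Conditions for robustness and nonrobustness of the stability of feedback systems with respect to small delays in the feedback loop," *SIAM J. Control Optim.*, vol. 34, pp. 572–600, 1996.

[12] D. L. Russell, "Controllability and stabilizability theory for linear partial differential equations: Recent progress and open questions," *SIAM Rev.*, vol. 20, 1978.

[13] R. Mennicken and M. Möller, *Non-Self-Adjoint Boundary Eigenvalue Problems*. North-Holland, 2003.

[14] W. W. Stothers, "Polynomial identities and Hauptmoduln," *Quart. J. Math.*, vol. 32, 1981.

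[15] K. Ohishi, M. Nakao, K. Ohnishi, and K. Miyachi, "Microprocessor-controlled DC motor for load-insensitive position servo system," *IEEE Trans. Ind. Electron.*, vol. 34, 1987.

[16] I. C. Gohberg and M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*. American Mathematical Society, 1969.
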